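# Covering Numbers for Functions of Bounded Variation on Convex Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the $\mathcal L_1$ covering numbers of the mean-zero functions of variation at most $V$ on an arbitrary convex body. At every radius $\epsilon$, the logarithm of the covering number lies between the numbers of nonzero Neumann eigenvalues up to $(cV/\epsilon)^2$ and up to $(CV/\epsilon)^2$. The constants $c$ and $C$ depend neither on the body nor on its dimension, and log-concave weights are allowed. For bounded functions on the cube, this settles the dependence on the dimension.**

***Index Terms*—Bounded variation, convex body, covering numbers, heat semigroup, metric entropy, Neumann eigenvalues.**

## I. Introduction

For a class $\mathcal F$ in a space with metric $\rho$, write $\mathcal N(\epsilon,\mathcal F,\rho)$ for the least number of closed balls of radius $\epsilon$ needed to cover $\mathcal F$. Bartlett, Kulkarni, and Posner [4, Theorem 1] considered the class $\mathcal F_1$ of functions from $[0,T]$ to $[-V/2,V/2]$ with variation at most $V$. They proved that

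$$(\log_2e)\frac{VT}{54\epsilon}\le\log_2\mathcal N(\epsilon,\mathcal F_1,\mathcal L_1)\le\frac{13VT}{\epsilon},\qquad \epsilon\le VT/12.\tag{1}$$

In a fixed dimension $d$ the growth rate is $\epsilon^{-d}$, a type of estimate that goes back to Birman and Solomjak [6]. The closest work to ours is that of Dutta and Nguyen [10], who extended (1) to $[0,T]^d$ with explicit constants. Their upper and lower bounds differ by a factor that is superexponential in $d$. Other work treats generalized variation on an interval [8], and mixed smoothness with constants depending on $d$ [5], [17]. Bounds in terms of the fat-shattering dimension [4], [18], [21] do not apply for $d\ge2$, since narrow bumps have small variation and shatter every finite set.

We first prove a version of (1) for every convex body in every dimension, with absolute constants. The quantity that replaces $VT/\epsilon$ is the number of eigenvalues of the Neumann Laplacian up to a constant times $(V/\epsilon)^2$. For a cover by a single ball, this is the known equivalence between the isoperimetric constant and the square root of the spectral gap, due to Cheeger [9], Buser [7], and Ledoux [14] (see also [19]). Extensions of Cheeger's inequality to the $k$th eigenvalue by means of $k$ disjoint sets lose a factor that grows with $k$ [15]. We show that covering numbers lose no such factor.

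We then turn to bounded functions on the cube. For small $\epsilon$, the main term of the entropy is the $d$th power of $\Theta(VT/(\sqrt d\,\epsilon))$. For a fixed large value of $VT/\epsilon$, it is polynomial in $d$, of degree $\Theta((VT/\epsilon)^2)$. Finally, an elementary argument replaces the two constants in (1) by $1/3$ and $3$.

## II. Functions of Bounded Variation on Convex Sets

Let $\Omega\subset\mathbb R^d$ be bounded, open, and convex. Let $P$ be a probability measure on $\Omega$ with density $e^{-W}$, where $W$ is convex and continuous on $\overline\Omega$. The main example is the uniform distribution. Norms in this section are taken with respect to $P$. For $f\in BV(\Omega)$ put $\mathrm{TV}(f)=\int_\Omega e^{-W}d|Df|$, which equals $\int|\nabla f|\,dP$ when $f\in W^{1,1}$. Define

$$\mathcal F(V)=\Big\{f:\ \int f\,dP=0,\ \mathrm{TV}(f)\le V\Big\}.$$

Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues in $\mathcal L_2(dP)$ of the form $\int|\nabla f|^2dP$ on $H^1(\Omega)$, with real orthonormal eigenfunctions $\varphi_0,\varphi_1,\dots$. Set

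$$\nu(R)=\#\{k\ge1:\lambda_k\le R^2\}.$$

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

*Theorem 1:* There are absolute constants $c,C>0$ such that, for all $d$, $\Omega$, and $P$ as above and all $V,\epsilon>0$,

$$\nu(cV/\epsilon)\le\log_2\mathcal N(\epsilon,\mathcal F(V),\mathcal L_1(dP))\le\nu(CV/\epsilon).$$

*Comments:*

- For every $k\ge1$, the best radius for a cover by $2^{k-1}$ balls is therefore between $cV/\sqrt{\lambda_k}$ and $CV/\sqrt{\lambda_k}$.
- For uniform $P$, both the variation and the error may be measured with Lebesgue measure, since this leaves $V/\epsilon$ unchanged. On $(0,T)$ we have $\nu(R)=\lfloor RT/\pi\rfloor$, which gives the rate in (1).
- For uniform $P$, Weyl's law shows that $(\log_2\mathcal N)^{1/d}$ is within absolute factors of $|\Omega|^{1/d}V/(\sqrt d\,\epsilon)$ once $\epsilon$ is small enough.
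- The convexity assumption cannot be dropped. On $(-1,1)$, take an even continuous density proportional to $\delta$ on $[-\delta,\delta]$, to $1$ outside $[-2\delta,2\delta]$, and linear in between. Its reciprocal has bounded integral, so $\lambda_1\ge c$. However, $\mathrm{TV}(\pm\operatorname{sign})\le C\delta$, so the upper bound fails at $\epsilon=1/2$ for small $\delta$.

We use three standard facts. The first is the coarea formula $\mathrm{TV}(f)=\int\mathrm{TV}(1_{\{f>s\}})\,ds$. The second is that every $f\in BV(\Omega)$ is an $\mathcal L_1$ limit of functions $f_j\in C^\infty(\overline\Omega)$ with $\mathrm{TV}(f_j)\to\mathrm{TV}(f)$. For both, see [1, Ch. 3].

The third concerns the symmetric Markov semigroup defined by $S_t\varphi_l=e^{-t\lambda_l}\varphi_l$. For bounded $h$, it satisfies the Bakry–Émery gradient bound

$$\big\||\nabla S_th|\big\|_\infty\le\|h\|_\infty/\sqrt{2t}.\tag{2}$$

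See [3, Sec. 4.7] for the smooth case, and [2, Sec. 6] for a setting that includes nonsmooth convex sets and weights. Convexity enters our estimates only through (2).

Let $(X,Y_t)$ be the random pair with $Ef(X)g(Y_t)=\int fS_tg\,dP$. It is exchangeable, and both marginals are $P$. For a square-integrable $F$ with values in a Hilbert space, put $\hat F_l=\int F\varphi_l\,dP$ and $\mathcal E(F)=\sum_l\lambda_l\|\hat F_l\|^2$. For real $F\in H^1$ this is $\int|\nabla F|^2dP$. Expanding in eigenfunctions gives

$$E\|F(X)-F(Y_t)\|^2=2\sum_l(1-e^{-t\lambda_l})\|\hat F_l\|^2\le2t\,\mathcal E(F).\tag{3}$$

The left side divided by $2t$ tends to $\mathcal E(F)$ as $t\downarrow0$. Hence every $L$-Lipschitz map $J$ between Hilbert spaces satisfies

$$\mathcal E(J\circ F)\le L^2\mathcal E(F).\tag{4}$$

For real integrable $f$, define $D_t(f)=E|f(X)-f(Y_t)|$. Then

$$D_t(f)=\int D_t(1_{\{f>s\}})\,ds,\qquad D_t(1_B)=\|1_B-S_t1_B\|_1.\tag{5}$$

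The proof of Theorem 1 uses four lemmas. The first collects estimates for $D_t$. The second approximates a nonnegative function of bounded variation by the square of a function of small energy. The third shows that $\nu$ at least doubles when its argument is multiplied by an absolute constant. The fourth supplies random functions for the lower bound.

Parts a) and b) of the first lemma follow Ledoux [14]. Part c) uses the idea of smoothing a set and then sharpening its boundary, which comes from work on testing surface area [12], [20].

*Lemma 1:*

a) For $f\in BV(\Omega)$, $D_t(f)\le\sqrt{2t}\,\mathrm{TV}(f)$.

b) For $f\in\mathcal F(V)$, $\|f\|_1\le3V/\sqrt{\lambda_1}$.

c) For $f\in\mathcal L_1(dP)$ and $0<t\le\tau$, $D_\tau(f)\le9\sqrt{\tau/t}\,D_t(f)$.

*Proof:* For smooth $f$ and $|h|\le1$, (2) gives

$$\int h(f-S_tf)\,dP=\int_0^t\!\!\int\nabla S_sh\cdot\nabla f\,dP\,ds\le\sqrt{2t}\,\mathrm{TV}(f).$$

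So $\|f-S_tf\|_1\le\sqrt{2t}\,\mathrm{TV}(f)$, and this extends to $BV(\Omega)$ by approximation. Applying it to level sets, and using (5) and the coarea formula, proves a).

For $t=1/\lambda_1$, (3) gives

$$D_t(1_B)\ge2(1-e^{-1})P(B)(1-P(B))=(1-e^{-1})\|1_B-P(B)\|_1.$$

Integrating over the level sets of a mean-zero $f$ gives $D_t(f)\ge(1-e^{-1})\|f\|_1$. Now b) follows from a).

For c), it is enough by (5) to treat $f=1_B$. Let $h=S_t1_B$, which takes values in $[0,1]$, and let $v=3h^2-2h^3$. Then

$$|v-1_B|\le\tfrac32|h-1_B|,\qquad|\nabla v|=6h(1-h)|\nabla h|\le\frac{6|h-1_B|}{\sqrt{2t}}.$$

By a) and (5),

$$D_\tau(1_B)\le2\|v-1_B\|_1+\sqrt{2\tau}\,\mathrm{TV}(v)\le\big(3+6\sqrt{\tau/t}\big)D_t(1_B).\qquad\square$$

*Lemma 2:* Let $f\in BV(\Omega)$ be nonnegative and let $\delta>0$. There is a $u\in\mathcal L_2(dP)$ with

$$\|f-u^2\|_1\le2\delta\,\mathrm{TV}(f),\qquad\mathcal E(u)\le\mathrm{TV}(f)/\delta.$$

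*Proof:* Put $t=\delta^2/2$, $B_s=\{f>s\}$, $h_s=S_t1_{B_s}$, and

$$u=\Big(\int_0^\infty h_s^2\,ds\Big)^{1/2}.$$

Since $|h_s^2-1_{B_s}|\le2|h_s-1_{B_s}|$, we have $\|f-u^2\|_1\le2D_t(f)$.

The inequality $\lambda e^{-2t\lambda}\le(1-e^{-t\lambda})/t$ and (3) give $\mathcal E(h_s)\le D_t(1_{B_s})/(2t)$. Apply (4) to the $\mathcal L_2(ds)$-valued function $x\mapsto(h_s(x))_s$, with $J$ the norm. This gives

$$\mathcal E(u)\le\int_0^\infty\mathcal E(h_s)\,ds\le D_t(f)/(2t).$$

Both claims now follow from Lemma 1a). $\square$

Dimension-free bounds on eigenvalue ratios were studied by Funano and Shioya [11]. Liu [16] proved $\lambda_k\le Ck^2\lambda_1$ by combining Buser's inequality with the improved Cheeger inequality of [13]. We need a bound relative to $\lambda_k$ that is uniform in $k$, and we do not know of an earlier proof of one. As in Liu's argument, the point is that an eigenfunction cannot be close to a step function. We also use the spectral embedding, as in [15], and Schoenberg's Hilbert space realization of the Gaussian kernel [22].

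*Lemma 3:* There is an absolute constant $A=2^a$, with $a$ a positive integer, such that $\lambda_{2k}\le A^2\lambda_k$ for all $k\ge1$. Consequently,

$$\nu(AR)\ge2\nu(R)\qquad\text{for all }R>0.\tag{6}$$

*Proof:* We will multiply $\varphi_1,\dots,\varphi_k$ by a bounded oscillating function, so as to move a fixed fraction of their mass to somewhat larger eigenvalues. Fix $0<t\le1/\lambda_k$ and define maps from $\Omega$ to $\mathbb R^k$ by

$$\Phi=(\varphi_j)_{j=1}^k,\qquad Z=\big(\varphi_j/\sqrt{t\lambda_j}\big)_{j=1}^k.$$

Then $\mathcal E(\Phi)\le k\lambda_k\le k/t$ and $\mathcal E(Z)=k/t$.

*Step 1: The increments of $Z$.* For real $p,q$,

$$\tfrac12(p-q)^2\le\big|p|p|-q|q|\big|\le(|p|+|q|)|p-q|.$$

Let $f=\varphi_j|\varphi_j|$ with $1\le j\le k$. The left inequality and (3) give $D_{1/\lambda_j}(f)\ge1-e^{-1}>1/2$. By Lemma 1c), $D_t(f)\ge\sqrt{t\lambda_j}/18$. The right inequality and exchangeability then give

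$$E\big[|\varphi_j(X)|\,|Z_j(X)-Z_j(Y_t)|\big]\ge1/36.$$

Write $U=|\Phi(X)|$ and $U'=|Z(X)-Z(Y_t)|$. Summing over $j$ and using Cauchy–Schwarz in $\mathbb R^k$ gives $E[UU']\ge k/36$. By (3), $E\max(U,U')^2\le3k$. Since $UU'=\min(U,U')\max(U,U')$, a second use of Cauchy–Schwarz gives

$$E\min(U,U')^2\ge\frac{k}{3\cdot36^2}.\tag{7}$$

*Step 2: The multiplier.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$. Let $\mathcal H$ be the complex $\mathcal L_2$ space of $(ds/s)\otimes\gamma$ on $(0,\infty)\times\mathbb R^k$. Fix a smooth real $\chi$ supported in $[1,2]$ with $\int\chi^2\,ds/s=1$. For $r>0$ and $z\in\mathbb R^k$, define a unit vector $m(r,z)\in\mathcal H$ by

$$m(r,z)(s,g)=\chi(s/r)\,e^{i\langle g,z\rangle/s},$$

and put $m(0,z)=0$. Differentiation gives $\|\partial_rm\|\le C/r$. Also,

$$\|m(r,z)-m(r,z')\|^2=2\int_r^{2r}\chi(s/r)^2\big(1-e^{-|z-z'|^2/(2s^2)}\big)\frac{ds}s.$$

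Define $J(y,z)=(y_j\,m(|y|,z))_{j=1}^k\in\mathcal H^k$. The last display shows that

$$c\min(|y|,|z-z'|)\le\|J(y,z)-J(y,z')\|\le|z-z'|.\tag{8}$$

For $0<|y|\le|y'|$, the derivative bound gives

$$\|J(y,z)-J(y',z)\|\le|y-y'|+|y|\cdot C\frac{|y'|-|y|}{|y|}\le(1+C)|y-y'|.\tag{9}$$

The final bound also holds for $y=0$. Thus $J$ is Lipschitz with an absolute constant.

Let $F=J(\Phi,Z)$. By (4), $\mathcal E(F)\le Ck/t$. By (8) and (9),

$$\|F(X)-F(Y_t)\|+C|\Phi(X)-\Phi(Y_t)|\ge c\min(U,U').$$

Taking $\mathcal L_2$ norms and using (3) and (7), we obtain

$$\big(E\|F(X)-F(Y_t)\|^2\big)^{1/2}\ge\big(c-C\sqrt{t\lambda_k}\big)\sqrt k.$$

*Step 3: Counting eigenvalues.* Let $w_l=\|\hat F_l\|^2$. Since $\|F\|=|\Phi|$ pointwise, $\sum_lw_l=k$. By Step 2 and (3), there are absolute constants $\alpha,\eta\in(0,1)$ and $\beta>0$ such that, whenever $t\lambda_k\le\eta$,

$$\sum_lw_l(1-e^{-t\lambda_l})\ge3\alpha k,\qquad\sum_lw_l\lambda_l\le\beta k/t.\tag{10}$$

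Bessel's inequality for the $\mathcal H$-valued function $m(|\Phi|,Z)\varphi_l$ gives

$$w_l=\sum_{j=1}^k\Big\|\int m(|\Phi|,Z)\,\varphi_l\varphi_j\,dP\Big\|^2\le1.$$

Choose $t=\min(\alpha,\eta)/\lambda_k$ and consider the first sum in (10). The indices $l\le k$ contribute at most $t\lambda_k\cdot k\le\alpha k$. By the second inequality in (10), the indices with $\lambda_l>\beta/(\alpha t)$ also contribute at most $\alpha k$. Each remaining index contributes at most $1$, so at least $\alpha k$ indices $l>k$ have $\lambda_l\le\beta/(\alpha t)$. Hence

$$\lambda_{k+\lceil\alpha k\rceil}\le C\lambda_k.$$

Iterating this $\lceil1/\alpha\rceil$ times proves the lemma. $\square$

The last lemma is a randomized form of Cheeger's device of squaring an eigenfunction. It uses Gaussian concentration (see, e.g., [3]): an $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, and it falls $s$ or more below its mean with probability at most $e^{-s^2/(2L^2)}$.

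*Lemma 4:* Let $\psi_1,\dots,\psi_k\in H^1(\Omega)$ be orthonormal in $\mathcal L_2(dP)$, with $\mathcal E(\psi_j)\le R^2$. Let $\sigma=(\sum_j\psi_j^2)^{1/2}$. There is a random function $f$ with $|f|\le\sigma^2/k$ such that

a) $\Pr\{\mathrm{TV}(f)\le6R\}\ge1/2$;

b) $\Pr\{|\int f\,dP|>1/5\}\le25/k$;

c) $\Pr\{\|f-h\|_1\le2/5\}\le e^{-k/50}$ for every $h\in\mathcal L_1(dP)$.

*Proof:* Let $g$ be standard Gaussian in $\mathbb R^k$, let $G=\sum_jg_j\psi_j$, and set

$$f=f_g=\frac\sigma k\max\big(-\sigma,\min(G,\sigma)\big).$$

As a product of two $H^1$ functions, $f$ is in $W^{1,1}$, and $|\nabla f|\le\sigma(2|\nabla\sigma|+|\nabla G|)/k$. We have $\|\sigma\|_2^2=k$, $\mathcal E(\sigma)\le kR^2$, and $E\,\mathcal E(G)\le kR^2$. Cauchy–Schwarz gives $E\,\mathrm{TV}(f)\le3R$, and a) follows by Markov's inequality.

Next, $f_{-g}=-f_g$, and Cauchy–Schwarz gives

$$\|f_g-f_{g'}\|_1\le|g-g'|/\sqrt k.$$

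Thus $\int f\,dP$ has mean zero and variance at most $1/k$, which gives b). By symmetry and the triangle inequality,

$$E\|f-h\|_1\ge E\|f\|_1=E\min(|g_1|,1)>3/5.$$

Gaussian concentration with $s=1/5$ gives c). $\square$

*Proof of Theorem 1:*

*Upper Bound:* By scaling, assume $V=1$. For $r>0$, we first cover

$$\mathcal B_r=\{f:\mathrm{TV}(f)\le2,\ \|f\|_1\le4r\}$$

by balls of radius $r$. Let $n=\nu(300/r)$. In the span of $\varphi_0,\dots,\varphi_n$, the $\mathcal L_2$ ball of radius $3\sqrt r$ contains a $(\sqrt r/48)$-net $\mathcal G$ of itself with at most $289^{n+1}$ elements, by the usual volume bound.

Let $f\in\mathcal B_r$. Its positive part $f_+$ also lies in $\mathcal B_r$. Lemma 2 with $\delta=r/16$ gives a $u$ with

$$\|f_+-u^2\|_1\le r/4,\qquad\mathcal E(u)\le32/r.$$

In particular, $\|u\|_2\le3\sqrt r$. The distance from $u$ to its projection on the span is at most $(r/300)\sqrt{32/r}\le\sqrt r/48$. So some $v\in\mathcal G$ has $\|u-v\|_2\le\sqrt r/24$, and

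$$\|u^2-v^2\|_1\le\|u-v\|_2\|u+v\|_2\le r/4.$$

The same applies to the negative part of $f$. Hence the functions $v_1^2-v_2^2$ with $v_1,v_2\in\mathcal G$ form an $r$-cover of $\mathcal B_r$, of size at most $2^{17(n+1)}$.

Let $K(s)$ be the least number of subsets of diameter at most $s$ that cover $\mathcal F(1)$. If a subset of $\mathcal F(1)$ has diameter at most $2s$, subtracting one of its elements places it in $\mathcal B_{s/2}$. Therefore

$$\log_2K(s)\le\log_2K(2s)+17\big(1+\nu(600/s)\big).$$

By Lemma 1b), $K(s)=1$ for $s\ge6/\sqrt{\lambda_1}$. For smaller $s$ we have $\nu(600/s)\ge1$. Iterating, and summing in blocks of $a$ terms with the help of (6), we get

$$\log_2\mathcal N(\epsilon,\mathcal F(1),\mathcal L_1(dP))\le\log_2K(\epsilon)\le34\sum_{j\ge0}\nu\Big(\frac{600}{2^j\epsilon}\Big)\le68a\,\nu(600/\epsilon).$$

By (6) again, this is at most $\nu(600A^b/\epsilon)$ for any integer $b$ with $2^b\ge68a$.

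*Lower Bound:* Let $R=V/(30A^8\epsilon)$ and $n=\nu(R)$. We may assume $n\ge1$. By scaling we may also assume $\epsilon=1/5$, so that $V=6A^8R$. Put $k=200n$. By (6), $\lambda_k\le(A^8R)^2$.

Apply Lemma 4 to $\varphi_1,\dots,\varphi_k$. By parts a) and b), with probability at least $1/4$ the function $f-\int f\,dP$ lies in $\mathcal F(V)$ and is within $1/5$ of $f$. On this event, $f$ is within $2/5$ of one of the centers of any given $(1/5)$-cover of $\mathcal F(V)$. By part c), the number of centers is at least $e^{4n}/4\ge2^n$. $\square$

## III. Bounded Functions on the Cube

In this section, variation and the $\mathcal L_1$ metric are taken with respect to Lebesgue measure. Let $\mathcal F_{d,M,V}$ be the class of functions $f:(0,T)^d\to[-M,M]$ with $|Df|((0,T)^d)\le V$. This is the class studied in [10]. Define

$$\Lambda_d(r)=\#\{\xi\in\mathbb Z_{\ge0}^d:0<|\xi|\le r\},$$

where $|\xi|$ is the Euclidean norm.

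*Theorem 2:* There are absolute constants $c,C>0$ such that, for all $d\ge1$, all $M,V,T>0$, and all $0<\epsilon\le MT^d/3$,

$$\max\Big\{\Lambda_d\Big(\frac{cVT}\epsilon\Big),\log_2\frac{MT^d}\epsilon\Big\}\le\log_2\mathcal N(\epsilon,\mathcal F_{d,M,V},\mathcal L_1)\le\Lambda_d\Big(\frac{CVT}\epsilon\Big)+\log_2\frac{3MT^d}\epsilon.$$

*Comments:*

- For $r\ge\sqrt d$,
$$\Big(\frac r{2\sqrt d}\Big)^d\le\Lambda_d(r)\le\Big(\frac{2er}{\sqrt d}\Big)^d.$$
The lower bound counts $\{1,\dots,\lfloor r/\sqrt d\rfloor\}^d$, and the upper bound uses $\sum_i\xi_i\le r\sqrt d$. Subdividing the cube into cells of side about $\epsilon/V$, as one does on an interval, therefore loses a factor of order $\sqrt d$ in the radius.
- For $1\le r\le\sqrt d$,
$$\binom d{\lfloor r^2\rfloor}\le\Lambda_d(r)\le\binom{d+\lfloor r^2\rfloor}{d}.$$
Here the lower bound counts binary vectors, and the upper bound uses $\sum_i\xi_i\le|\xi|^2$.

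*Proof of Theorem 2:* Let $P$ be uniform on the cube, and put $\epsilon'=\epsilon/T^d$ and $V'=V/T^d$. These are the radius and the variation bound with respect to $P$. The eigenvalues are $\pi^2|\xi|^2/T^2$ for $\xi\in\mathbb Z_{\ge0}^d$, so $\nu(R)=\Lambda_d(RT/\pi)$.

*Upper Bound:* Each function in the class is a constant in $[-M,M]$ plus an element of $\mathcal F(V')$. Cover the constants at radius $\epsilon'/2$ with $\lceil2M/\epsilon'\rceil\le3M/\epsilon'$ points. Cover $\mathcal F(V')$ at the same radius using Theorem 1.

*Lower Bound:* The constant functions alone require at least $M/\epsilon'$ balls.

Now let $R=V/(18A^8\epsilon)$ and suppose $n=\nu(R)\ge1$. By (6), we can choose $100n$ nonzero vectors $\xi\in\mathbb Z_{\ge0}^d$ with $\pi|\xi|/T\le A^7R$. Consider the $k=200n$ functions

$$\sqrt2\cos(2\pi\xi\cdot x/T),\qquad\sqrt2\sin(2\pi\xi\cdot x/T).$$

They are orthonormal, their energies are at most $(2A^7R)^2\le(A^8R)^2$, and their squares sum to $k$. The random function of Lemma 4 thus satisfies $|f|\le1$. By part a), $3\epsilon'f\in\mathcal F_{d,M,V}$ with probability at least $1/2$. By part c), it lies in a given $\mathcal L_1(dP)$ ball of radius $\epsilon'$ with probability at most $e^{-4n}$. So at least $e^{4n}/2\ge2^n$ balls are needed. $\square$

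Taking $d=1$ and $M=V/2$ recovers (1) with unspecified constants. In this case, a direct argument improves both of the numerical constants in (1).

*Theorem 3:* For $0<\epsilon\le VT/12$,

$$\frac{VT}{3\epsilon}\le\log_2\mathcal N(\epsilon,\mathcal F_1,\mathcal L_1)\le\frac{3VT}\epsilon.$$

*Proof of Theorem 3:* Scale so that $V=T=1$, and put $r=1/\epsilon\ge12$.

*Upper Bound:* Let $n=\lceil r/2\rceil$ and divide $[0,1]$ at the points $j/(2n)$. Given $f\in\mathcal F_1$, let $f_0$ equal, on each subinterval, the value of $f$ at the endpoint with $j$ even. Define $f_1$ in the same way with $j$ odd. At each point, $|f-f_0|+|f-f_1|$ is at most the variation of $f$ on the subinterval. So one of $f_0,f_1$ is within $1/(4n)\le\epsilon/2$ of $f$.

Round its values to the nearest multiples of $\epsilon$, which adds an error of at most $\epsilon/2$. In units of $\epsilon$, there are at most $r+2$ choices for the first value. There are at most $n$ increments, and their absolute values sum to at most $r+n$. Since $\sum_{z\in\mathbb Z}(3/4)^{|z|}=7$, there are at most $7^n(4/3)^{r+n}$ such increment sequences. Hence

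$$\log_2\mathcal N\le\log_2\big(2(r+2)7^n(4/3)^{r+n}\big)\le2.03r+4.23+\log_2(r+2)\le3r.$$

*Lower Bound:* Let $n=\lfloor r/2\rfloor$, and identify the step functions on $n$ equal subintervals with $\mathbb R^n$. If the vector $\Delta\in\mathbb R^{n-1}$ of increments has $\|\Delta\|_{\ell_1}\le1$, the first values that give a member of $\mathcal F_1$ form an interval of length at least $1-\|\Delta\|_{\ell_1}$. Integrating over $\Delta$ shows that the step functions in $\mathcal F_1$ have volume at least $2^{n-1}/n!$.

Averaging over the subintervals is an $\mathcal L_1$ contraction, so a ball of radius $\epsilon$ meets $\mathbb R^n$ in a set of volume at most $(2n\epsilon)^n/n!\le1/n!$. Therefore

$$\log_2\mathcal N\ge n-1\ge r/2-2\ge r/3.\qquad\square$$
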